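# The Matrix-Vector Complexity of Tracing the Regularized Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with the constraint matrix are needed to trace the central path of the interior point proximal method of multipliers. Consider a separable convex quadratic program with $n$ variables whose normal equations have effective dimension at most $d$ until the barrier parameter reaches $e^{-L}$. In the high-accuracy regime, the primal path costs $\Theta(d+(ndL^2)^{1/3})$ products. For small $d$, this is polynomially fewer than the $\sqrt nL$ iterations of a short-step method. The primal-dual path costs $\Theta(d+\sqrt nL)$ products, and keeping an explicit preconditioner along the path costs $\Theta(\min\{n,\sqrt{nd}L\})$. All three bounds are tight up to absolute constants among adaptive randomized algorithms.

## 1 Introduction

A matrix-free interior point method (IPM) accesses its constraint matrix only through matrix-vector products (*matvecs*). Its cost is usually estimated as the number of iterations times the cost of one linear solve. All of these solves involve the same matrix, however, so a matvec made in one iteration may also be useful in the others.

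We consider the separable convex quadratic program (QP)

$$
\text{(P):}\qquad \text{minimize}\ \ \tfrac12x^TQx+c^Tx\qquad\text{subject to}\ \ Ax=b,\ \ x\ge0,
$$

where $Q\succeq0$ is diagonal. Chu, Santos and Udell [5] solve (P) by combining the interior point proximal method of multipliers (IP-PMM) [16] with a randomized Nyström preconditioner [10]. Each iteration sketches the normal equations afresh, with a sketch size proportional to their effective dimension. They suggest that reusing the preconditioner might reduce this cost.

This leads to our question. *If the effective dimension stays below $d$, how many matvecs does the entire path require?* The method of [5] maintains a primal iterate, a multiplier and a preconditioner, and the answer is different for each.

**Contributions.** We prove matching upper and lower bounds for all three objects (Theorems 3.1 and 4.1, summarized in Table 1). The main result is the cube-root bound for the primal path. Its algorithm uses one sketch and occasional exact gradients. Its lower bound uses a linear program (LP) whose central path reads out a band of a hidden random matrix.

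The preconditioner bound quantifies the reuse suggested in [5]. An average of $O(\sqrt d)$ matvecs per short step suffices, and no method does better until it becomes cheaper to read all of $A$.

**Table 1.** Matvecs needed to trace the path down to $\mu=e^{-L}$.

| | Primal path | Primal-dual path | Explicit preconditioners |
|---|---|---|---|
| Short steps, fresh sketches | $O(d\sqrt nL)$ | $O(d\sqrt nL)$ | $O(d\sqrt nL)$ |
| Short steps, one stored sketch | $O(d+\sqrt nL)$ | $O(d+\sqrt nL)$ | – |
| This paper | $\Theta(d+(ndL^2)^{1/3})$ | $\Theta(d+\sqrt nL)$ | $\Theta(\min\{n,\sqrt{nd}L\})$ |

**Comparison to earlier work.** The analysis in [5] allows $O(n^4L)$ iterations in a wide neighborhood, with a new sketch in each. The first two rows of Table 1 are stronger baselines, obtained by combining short-step theory with effective-dimension sketching [10, 13]. In particular, for the primal-dual path our contribution is the lower bound.

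Our primal algorithm uses the surrogate objective of the iterative Hessian sketch [15]. The new point is that one gradient keeps this surrogate accurate over many short steps. Our preconditioner uses Karmarkar's idea of partial updating [12]. Vladu [18] maintains a preconditioner from barrier gradients and obtains a similar square-root bound, with the ambient dimension in place of $d$. Karmarkar, O'Carroll and Sidford [11] reuse matrix models to solve matrix games, with complexity polynomial in the inverse accuracy.

Known lower bounds for path following count iterations or turns of the path [1, 8], whereas the matvec lower bounds of [3, 7] concern one linear system. We borrow from [8] the use of repeated constraints to steer a central path. The conditioning arguments are standard [3, 17], and the difficulty of estimating a band of a matrix from matvecs was established by Amsel et al. [2].

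**Organization.** Section 2 defines the path and the three tasks. Section 3 gives the algorithms, and Section 4 gives the hard instances. Proofs appear in Appendix A.

**Notation.** Unmarked norms are Euclidean or spectral, and $\|v\|_H^2=v^THv$. We write $P_U$ for the orthogonal projector onto $U$ and $P_U^\perp=I-P_U$. Inverses of vectors are entrywise. In estimates, $c$ and $C$ are positive absolute constants that may change between lines.

## 2 Background

### 2.1 The regularized central path

Fix proximal centers $\zeta$ and $\lambda$. As in the theory of [5, 16], set both regularization parameters equal to the barrier parameter $\mu$. With $t=1/\mu$, the IP-PMM Lagrangian divided by $\mu$ is, up to a constant,

$$
\Phi_t(x)=t\big(\tfrac12x^TQx+c^Tx\big)+\tfrac12\|x-\zeta\|^2+\tfrac12\|\lambda+t(b-Ax)\|^2-\sum_i\log x_i .
$$

Its minimizer $x(t)$ and the multiplier $y(t)$ satisfy

$$
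t(c+Qx-A^Ty)+x-\zeta-x^{-1}=0,\qquad y=\lambda+t(b-Ax). \tag{1}
$$

Define

$$
W_t=tQ+I+\operatorname{diag}(x(t))^{-2},\qquad H_t=W_t+t^2A^TA,\qquad M_t=I+t^2AW_t^{-1}A^T .
$$

The matrix $H_t$ is the Hessian of $\Phi_t$ at $x(t)$, and we abbreviate $\|v\|_t=\|v\|_{H_t}$. The matrix $\mu M_t$ is the regularized normal equations matrix $N+\mu I$ of [5]. The effective dimension $d_{\rm eff}(N,\mu)$ is

$$
d(t)=\operatorname{tr}(I-M_t^{-1})=\operatorname{tr}(t^2A^TAH_t^{-1}).
$$

### 2.2 Three tracing tasks

Let $\epsilon=e^{-L}$.

**Assumption 2.1.** Problem (P) has at most $n$ variables and at most $n$ equations, and $\|A\|\le1$. It has a primal-dual solution with $\|x^*-\zeta\|^2+\|y^*-\lambda\|^2\le n$. Finally, $d(t)\le d$ for all $0<t\le1/\epsilon$.

The bound on $\|A\|$ fixes the scale of $\mu$. The bound on the solution corresponds to the entrywise boundedness assumed in [5]. We make no assumption on the rank or conditioning of $A$.

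An algorithm knows $n,d,\epsilon$ and all data except $A$. It makes adaptive products with $A$ and $A^T$ in exact arithmetic. It then returns functions on $[1,1/\epsilon]$ that can be evaluated without $A$. We consider three requirements, each imposed for every $t$ in this interval:

- **Primal path:** $\|\hat x(t)-x(t)\|_t\le1/4$.
- **Primal-dual path:** in addition, $\|\hat y(t)-y(t)\|\le1/4$.
- **Preconditioners:** $M_t/10\preceq P(t)\preceq10M_t$.

The first is the usual narrow neighborhood of a barrier method. Let $T_{\rm p}$, $T_{\rm pd}$ and $T_{\rm pre}$ be the smallest matvec budgets that achieve these requirements with probability at least $0.9$ on every instance satisfying Assumption 2.1.

### 2.3 Standard tools

**Lemma 2.1** (self-concordance [14, Ch. 5]). *Let $\Psi$ be a convex quadratic minus $\sum_i\log x_i$. Let $x>0$ and $H=\nabla^2\Psi(x)$.*

(i) *If $\gamma=\|\nabla\Psi(x)\|_{H^{-1}}<1$, the minimizer $x'$ of $\Psi$ satisfies $\|x'-x\|_H\le\gamma/(1-\gamma)$.*

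(ii) *If $x$ minimizes $\Psi$ and $\gamma=\|x'-x\|_H<1$, then $x'>0$ and $\|\nabla\Psi(x')\|_{H^{-1}}\le\gamma/(1-\gamma)$.*

**Lemma 2.2** (Gaussian sketches [6]). *Let $\|F\|\le2$ and $\eta,\pi\in(0,1/2)$. Let $S$ have $\ell\ge C\eta^{-2}(\|F\|_F^2+\log(1/\pi))$ rows and independent $\mathcal N(0,1/\ell)$ entries. Then $\|F^T(S^TS-I)F\|\le\eta$ with probability at least $1-\pi$.*

The next lemma follows by induction on the queries from rotational invariance; compare [3, 17]. The *transcript* is the list of queries and answers.

**Lemma 2.3** (conditioning). *Suppose a deterministic algorithm makes $T$ adaptive products with a random matrix or its transpose.*

(i) *Let the matrix $G$ have i.i.d. centered Gaussian entries. Let $U$ and $V$ be the spans of the queries to $G^T$ and to $G$. The transcript determines $G-P_U^\perp GP_V^\perp$. Given the transcript, $P_U^\perp GP_V^\perp$ has the law of $P_U^\perp\tilde GP_V^\perp$, where $\tilde G$ is an independent copy of $G$.*

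(ii) *Let the matrix $O$ be Haar orthogonal. The transcript determines a subspace $V$ of dimension at most $T$ and the restriction of $O$ to $V$. Given the transcript, $O$ is uniform among the orthogonal matrices with this restriction.*

The function $Z\mapsto\operatorname{tr}Z(I+Z)^{-1}$ is monotone and subadditive on positive semidefinite matrices, and is at most $\min\{\operatorname{rank}Z,\operatorname{tr}Z\}$. Hence, if deleting $r$ rows of $A$ leaves columns $a_i'$, then

$$
d(t)\le r+\sum_i\min\big\{1,\ t^2\|a_i'\|^2\min(1,x_i(t)^2)\big\}. \tag{2}
$$

## 3 Tracing the path with few matvecs

**Theorem 3.1.** *Let $n\ge3$, $\log n\le d\le n$ and $L\ge\log n$. Then*

$$
T_{\rm p}=O\big(d+(ndL^2)^{1/3}\big),\qquad T_{\rm pd}=O(d+\sqrt nL),\qquad T_{\rm pre}=O\big(\min\{n,\sqrt{nd}L\}\big).
$$

The proof, in Appendix A.1, starts from a bound on the speed of the path. A dot denotes differentiation in $\log t$.

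**Lemma 3.1.** *Under Assumption 2.1,*

$$
\|x-\zeta\|^2+\|y-\lambda\|^2\le3n,\qquad \dot x^TW_t\dot x+\|\dot y\|^2\le4n,\qquad \|tA\dot x\|\le4\sqrt n .
$$

Use the grid $t_i=t_0e^{i\delta}$, where $t_0=1/(2\sqrt n)$. Choose $\delta$ between $1/(800\sqrt n)$ and $1/(400\sqrt n)$ so that $1/\epsilon$ is a grid point. Divide the grid into blocks $(\tau,\tau e^h]$, where $h\le1$ is a multiple of $\delta$. The last block may be shorter.

**Algorithm 1** (sketched path following).

1. Draw an $\ell$-row Gaussian sketch $S$. Compute $SA$, $A^Tb$ and $A^T\lambda$. Set the anchor $\check x=\zeta$.
2. For each block in order:
   - Compute $A^TA\check x$.
   - At each grid point $t$ of the block, let $\hat x(t)$ minimize
   $$\hat\Phi_t(x)=\Phi_t(x)+\tfrac{t^2}{2}\big(\|SA(x-\check x)\|^2-\|A(x-\check x)\|^2\big).$$
   - Replace $\check x$ by the last point computed.

Up to an additive constant, $\hat\Phi_t$ depends on $A$ only through the stored products. Its Hessian is diagonal plus rank $\ell$, and minimizing it requires no matvec.

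During one block, $Ax$ moves a distance $O(h\sqrt n/t)$. We show that $\ell=O(d(1+nh^2))$ rows control the resulting error. The total cost is therefore $O(d+dnh^2+L/h)$, and balancing the last two terms gives the cube root.

## 4 Matching lower bounds

**Theorem 4.1.** *There are absolute constants $n_0$ and $C_*$ such that, whenever*

$$
n\ge n_0,\qquad C_*\log n\le d\le n,\qquad 20\log n\le L\le n^{1/8},
$$

*we have*

$$
T_{\rm p}=\Theta\big(d+(ndL^2)^{1/3}\big),\qquad T_{\rm pd}=\Theta(d+\sqrt nL),\qquad T_{\rm pre}=\Theta\big(\min\{n,\sqrt{nd}L\}\big).
$$

*The lower bounds hold already for linear programs.*

We assume this parameter range in the rest of the section and in Appendices A.2–A.5.

### 4.1 The hard instances

Take positive integers $\nu,k,B$ and an integer $w\ge0$. Put

$$
a=\nu/k^2,\qquad K=\lfloor kL\rfloor,\qquad \theta_0=0,\qquad \theta_j=e^{-j/k}\quad(1\le j\le K).
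$$

Let $\chi_j=\theta_j^2$ for $j\ge K/4$, and $\chi_j=0$ otherwise. There are three kinds of nonnegative variables:

- one *driver* $u_j$ at each position $0\le j\le K$;
- $w$ pairs of *sensors* $s_{ji}^\pm$ at each position $1\le j\le K$;
- $\nu$ variables $v_i$ with identical columns.

Let $\pi_j$ be the sum of the driver and the sensors at position $j$. For $G\in\mathbb R^{K\times Kw}$, consider

$$
\begin{aligned}
\text{minimize}\quad&\frac\nu2\sum_j\theta_j^2\pi_j+aB^2\sum_{j,i}\theta_j^2(s_{ji}^++s_{ji}^-)\\
\text{subject to}\quad&\frac1n\sum_j\pi_j=\frac1n,\qquad \frac1n\Big(\sum_j\theta_j\pi_j-\frac1\nu\sum_iv_i\Big)=0,\\
&Eu+G\Gamma(s^+-s^-)=0 .
\end{aligned}\tag{3}
$$

Here $u=(u_1,\dots,u_K)$ and $E=\operatorname{diag}(\sqrt a\,\chi_j)$. The matrix $\Gamma$ is diagonal, with entry $aB^2\chi_j$ at $(j,i)$. We call the last $K$ equations the *lower block*, and write $y'$ for their multiplier. We take $\zeta=0$ and $\lambda=0$.

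With $C_0=10^5$, call the parameters *admissible* if

$$
\nu\le n/2,\qquad a,k\ge C_0,\qquad 1+K(1+2w)\le\nu/C_0,
$$

and, when $w\ge1$, also $200\le B\le k/L$ and $w\le aB/C_0$.

Suppose the parameters are admissible and the columns of $G$ have norm at most $3$. The point with $u_0=1$ and all other variables zero is optimal, with $y^*=0$. Since $\chi_j\le2\sqrt\epsilon$, each column of the lower block has norm at most $3n^{-9}$. Thus $\|A\|\le1$, and (2) gives $d(t)\le3$ for $t\le n^4$. To verify Assumption 2.1, it remains only to bound $d(t)$ on $[n^4,1/\epsilon]$.

### 4.2 The path when $G=0$

The next lemma says that the path carries a narrow bump across the drivers, and that only sensors near the bump are active. By symmetry, all sensors at position $j$ have a common value $s_j(t)$. Define

$$
\alpha(t)=tEu(t)=-y'(t),\qquad \gamma_j(t)=aB^2t\chi_js_j(t).
$$

Statements about sensors are omitted when $w=0$.

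**Lemma 4.1.** *Let $G=0$ and let the parameters be admissible. There is a continuous function $q(t)$ on $[n^4,1/\epsilon]$ whose range contains $[0.3K,0.4K]$ and for which the following hold. Write $J=\{j:|j-q|<100\}$ and $\Delta_j=\min\{k,|j-q|\}$.*

(i) *All drivers and sensors are at most $1.01$, and*

$$
\|\alpha_{J^c}\|\le1,\qquad \|\alpha\|_1\le C\sqrt a,\qquad \gamma_j\le\frac{32B^2}{B^2+\Delta_j^2}.
$$

(ii) *If $q\in[0.3K,0.4K]$, then $\max_{j\in J}\alpha_j\ge c\sqrt a$, and $\gamma_j\ge c$ whenever $|j-q|\le B$.*

For Gaussian $G$ with variance $1/K$, a bump at $q$ displaces each of about $wB$ active sensors by about $\sqrt{a/K}$ in the local norm. We take $wB$ of order $d$ and $a$ of order $nL^2/K^2$. The total squared displacement is then of order $ndL^2/K^3$, which exceeds the tolerance when $K$ is a small multiple of $(ndL^2)^{1/3}$. Appendix A.5 shows that predicting these displacements requires $\Omega(K)$ matvecs.

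## 5 Concluding remarks

When the effective dimension is small, the primal path is polynomially cheaper to trace than the multipliers or preconditioners usually computed with it. For $d=n^{1/4}$ and logarithmic $L$, the three costs are $n^{5/12}$, $n^{1/2}$ and $n^{5/8}$, up to logarithmic factors.

The lower bounds concern the whole path, with fixed proximal centers and the tolerances of Section 2.2. They do not bound the cost of computing only a final solution, or of a method that uses a wide neighborhood. We have counted matvecs only and have not optimized the constants.

## A Proofs

### A.1 Proofs of Lemma 3.1 and Theorem 3.1

*Proof of Lemma 3.1.* Put $\omega=(x,y)$, $\omega_0=(\zeta,\lambda)$ and $\mathcal F(\omega)=(c+Qx-A^Ty,\ Ax-b)$. The map $\mathcal F$ is monotone. At the solution, $\mathcal F(\omega^*)=(z^*,0)$ with $z^*\ge0$ and $z^{*T}x^*=0$. Hence $\langle\mathcal F(\omega),\omega-\omega^*\rangle\ge0$, and (1) gives

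$$
\langle\omega-\omega_0,\omega-\omega^*\rangle\le\sum_i(1-x_i^*/x_i)\le n .
$$

It follows that $\|\omega-\omega_0\|^2\le2n+\|\omega^*-\omega_0\|^2\le3n$.

Differentiating (1) gives

$$
W_t\dot x-tA^T\dot y=x-\zeta-x^{-1},\qquad \dot y+tA\dot x=y-\lambda .
$$

Take inner products with $\dot x$ and $\dot y$, and add. Since $W_t\succeq I+\operatorname{diag}(x)^{-2}$, Cauchy–Schwarz yields

$$
\dot x^TW_t\dot x+\|\dot y\|^2\le n+\|\omega-\omega_0\|^2\le4n .
$$

The second differentiated equation then bounds $\|tA\dot x\|$. ∎

*Proof of Theorem 3.1.* Reading $A$ takes at most $n$ matvecs, so we may assume $L\le n$. The grid then has polynomially many points.

**Accuracy at grid points.** Put $\mathcal E=S^TS-I$ and $F_t=tAH_t^{-1/2}$. Then $\|F_t\|\le1$ and $\|F_t\|_F^2=d(t)\le d$. For a grid point $t$ in the block $(\tau,\tau e^h]$, let

$$
p_t=tA(x(t)-x(\tau)),
$$

with $\zeta$ in place of $x(\tau)$ in the first block. Lemma 3.1 gives $\|p_t\|\le3$ in the first block and $\|p_t\|\le11h\sqrt n$ in the others.

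Set $\eta=1/(100(3+11h\sqrt n))$. Apply Lemma 2.2 to each matrix $[F_t,\ F_\tau,\ p_t/\|p_t\|]$, omitting the last column if $p_t=0$. These matrices do not depend on $S$. By a union bound, some $\ell=O(d(1+nh^2))$ ensures that, with probability $0.99$, every grid point satisfies

$$
\|F_t^T\mathcal EF_t\|\le\eta,\qquad \|F_t^T\mathcal EF_\tau\|\le\eta,\qquad \|F_t^T\mathcal Ep_t\|\le\eta\|p_t\| .
$$

We prove by induction on the blocks that $\|\hat x(t)-x(t)\|_t\le0.02$. The first inequality gives $\nabla^2\hat\Phi_t(x(t))\succeq0.99H_t$. Also

$$
H_t^{-1/2}\nabla\hat\Phi_t(x(t))=F_t^T\mathcal Ep_t+\frac t\tau F_t^T\mathcal EF_\tau H_\tau^{1/2}(x(\tau)-\check x),
$$

where the last term is absent in the first block. By the induction hypothesis, this vector has norm at most $\eta(3+11h\sqrt n)=0.01$. Lemma 2.1(i) gives $\|\hat x(t)-x(t)\|_t\le0.011$, which closes the induction.

**Accuracy between grid points.** Return the value at the nearest grid point $t'$. By Lemma 3.1, each $\log x_i$ changes by at most $1/200$ between $t$ and $t'$. The local norms on this interval therefore agree within a factor $1.01$. Since $\|\dot x\|_t\le5\sqrt n$,

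$$
\|\hat x(t)-x(t)\|_t\le1.01(0.02+5/400)<0.04. \tag{4}
$$

**The primal and primal-dual bounds.** The algorithm uses $O(d+dnh^2+L/h)$ matvecs. For $T_{\rm p}$, round $\frac12(L/(nd))^{1/3}$ up to a multiple of $\delta$ and use this as $h$.

For $T_{\rm pd}$, take $h=\delta$ and compute $\hat y=\lambda+t(b-A\hat x)$ at each grid point. Its error is at most $0.02$ there. By Lemma 3.1, it is at most $0.025$ between grid points.

**The preconditioner bound.** First compute $\hat x$ satisfying (4), using $O(d+\sqrt nL)$ matvecs. Let $D_t=t^2W_t^{-1}$, and define $\hat D_t$ in the same way from $\hat x(t)$. Then $0.92D_t\preceq\hat D_t\preceq1.09D_t$.

Divide $[1,1/\epsilon]$ into intervals $[\tau,\tau e^{h'}]$ with $h'=\frac12\sqrt{d/n}$. In one interval, let $\mathcal S$ consist of the indices $i$ for which $|\log(\hat x_i(t)/\hat x_i(\tau))|>1/4$ at some $t$. By (4), the corresponding $\log x_i$ changes by more than $1/6$. Thus

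$$
\frac{|\mathcal S|}{36}\le\sum_i\Big(\int\frac{|\dot x_i|}{x_i}\,d\log t\Big)^2\le4nh'^2=d .
$$

Read the columns $A_{\mathcal S}$. Put $Y=(A\hat D_\tau^{1/2})_{\mathcal S^c}$, the submatrix of columns outside $\mathcal S$. Compute $YS'^T$ for a fresh Gaussian sketch $S'$ with $O(d)$ rows, and return

$$
P(t)=I+A_{\mathcal S}(\hat D_t)_{\mathcal S\mathcal S}A_{\mathcal S}^T+YS'^TS'Y^T .
$$

The matrix $Y^T(I+YY^T)^{-1/2}$ has norm at most $1$ and squared Frobenius norm at most $1.09d$. By Lemma 2.2, with probability $0.99$ the matrix $I+YS'^TS'Y^T$ lies between $\frac34$ and $\frac54$ times $I+YY^T$ in every interval.

For $i\notin\mathcal S$, the quantity $(\hat D_t)_{ii}^{-1}=Q_{ii}/t+t^{-2}+(t\hat x_i)^{-2}$ stays within a factor $e^{3/2}$ of its value at $\tau$. Combining these estimates gives $0.15M_t\preceq P(t)\preceq7M_t$. There are $O(L\sqrt{n/d})$ intervals, and each costs $O(d)$ matvecs. ∎

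### A.2 Proof of Lemma 4.1

By symmetry, all $v_i$ equal some $v$. Let $y_1,y_2$ be the multipliers of the first two equations, and put

$$
\kappa=t^{-1/2},\qquad p=\frac{y_2}{n\nu},\qquad \phi_j=\frac{t\nu}2(\theta_j-p)^2,\qquad \sigma=-\frac{ty_1}n-\frac{t\nu p^2}2 .
$$

Equations (1) become

$$
\frac1{u_j}=\phi_j+\sigma+(1+at^2\chi_j^2)u_j,\qquad
\frac1{s_j}=\phi_j+\sigma+aB^2t\theta_j^2+s_j,\qquad
\frac1v=v+tp. \tag{5}
$$

Since $\|y\|^2\le3n$ and $t\ge n^4$,

$$
\Big|\sum_j\pi_j-1\Big|\le0.01,\qquad \Big|\sum_j\theta_j\pi_j-v\Big|\le0.01\kappa. \tag{6}
$$

In particular, all drivers and sensors are at most $1.01$. The driver equation gives

$$
\sigma\ge-\phi_i-100a\qquad\text{whenever }\theta_i\le3\kappa. \tag{7}
$$

If such a $\theta_i$ lies between $p$ and $\theta_j$, every variable at position $j$ therefore has reciprocal at least

$$
\tfrac12t\nu(\theta_j-\theta_i)^2-100a. \tag{8}
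$$

Admissibility gives $100a\le0.03\nu$, and there are at most $\nu/C_0$ drivers and sensors.

**Step 1: $\kappa/2\le p\le2\kappa$.** Suppose $p>2\kappa$, and choose $\theta_i\in[1.9\kappa,2\kappa]$. By (8), each variable at a position with $\theta_j\le\kappa$ is at most $3/\nu$. These variables have total mass at most $0.01$, so (6) gives $v\ge0.97\kappa$. But (5) gives $v<1/(tp)<\kappa/2$, a contradiction.

Suppose $p<\kappa/2$, and choose $\theta_i\in[0.5\kappa,0.6\kappa]$. By (8), each variable $x$ at a position with $\theta_j\ge\kappa$ satisfies $1/x\ge t\nu\theta_j^2/20$. Hence $\theta_jx\le20\kappa/\nu$, and (6) gives $v\le1.03\kappa$. This contradicts $1=v^2+tpv$.

Define $q=-k\log p$. It is continuous, and $|q-\frac k2\log t|\le k\log2$. Since $L\ge20\log n$, its range contains $[0.3K,0.4K]$.

**Step 2: upper bounds.** The index $i$ nearest to $q$ has $\phi_i\le2a$, so (7) gives $\sigma\ge-102a$. Put $m_j=t\max(\theta_j,p)^2\ge1/4$. The inequality $1-e^{-r}\ge\frac12\min(1,r)$ gives $\phi_j\ge am_j\Delta_j^2/8$. Also $\sigma\ge-408am_j$. Hence (5) implies

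$$
m_ju_j\le\frac{16}{a\Delta_j^2}\qquad(j\notin J). \tag{9}
$$

If $\Delta_j<k$, then $t\theta_j^2\ge m_j/8$. Otherwise $\Delta_j=k\ge B$. In both cases, $\phi_j+aB^2t\theta_j^2\ge am_j(\Delta_j^2+B^2)/16$. Since $B\ge200$,

$$
m_js_j\le\frac{32}{a(\Delta_j^2+B^2)}. \tag{10}
$$

This proves the upper bound on $\gamma_j$.

Next,

$$
\sum_{j\notin J}\Delta_j^{-2}\le1+\frac{K+1}{k^2}\le1+\frac a{C_0}.
$$

By (9), $\alpha_j\le16/(\sqrt a\Delta_j^2)$ outside $J$. Thus $\|\alpha_{J^c}\|\le1$ and $\|\alpha_{J^c}\|_1\le\sqrt a$. For $|j-q|\le k$, both $t\theta_j^2$ and $m_j$ lie in $[1/30,30]$. So (6) gives $\|\alpha_J\|_1\le31\sqrt a$, which completes (i).

**Step 3: lower bounds.** By (9) and (10), the sensors and the drivers outside $J$ have total mass at most

$$
\frac{64}a\Big(1+\frac a{C_0}\Big)+\frac{256w}a\Big(\frac5B+\frac K{k^2}\Big)<0.1 .
$$

Since $|J|\le200$, some $j\in J$ has $u_j\ge1/400$. Its equation in (5) gives $\sigma\le400$.

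Suppose $q\in[0.3K,0.4K]$. Then $\chi_j=\theta_j^2$ whenever $|j-q|\le k$, so this driver has $\alpha_j\ge c\sqrt a$. For $|j-q|\le B$, we have $\phi_j\le15aB^2$, and (5) gives $1/s_j\le46aB^2$. Hence $\gamma_j\ge c$. ∎

### A.3 The lower bound $\Omega(d)$

We use the following result [4, Thm. 18]. Let $\Sigma=XX^T$, where $X$ is $r\times r$ with independent $\mathcal N(0,1/r)$ entries. For some absolute $\eta_0>0$, estimating $\operatorname{tr}\Sigma^{-1}$ within a factor $2$ with probability $1-\eta_0$ requires $\Omega(r)$ adaptive matvecs.

Take $r=\lfloor d\rfloor$. With probability $1-o(1)$, we have $n^{-3}I\preceq\Sigma\preceq5I$ [9]. For a sign vector $\xi$, set

$$
A=\Sigma/5,\quad b=A\mathbf 1+n^{-4}\xi/5,\quad c=0,\quad Q=0,\quad \zeta=\mathbf 1,\quad \lambda=0 .
$$

Forming $b$ takes one matvec. Assumption 2.1 holds with $x^*=\mathbf 1+n^{-4}\Sigma^{-1}\xi$ and $y^*=0$.

By Lemma 3.1, a successful primal output satisfies $\|A\hat x(1/\epsilon)-b\|\le3\epsilon\sqrt n$. Thus $z=n^4(\hat x(1/\epsilon)-\mathbf 1)$ satisfies $\|\Sigma z-\xi\|\le n^{-15}$, and $\xi^Tz$ is within $n^{-11}$ of $\xi^T\Sigma^{-1}\xi$. One matvec checks the residual, so a constant number of repetitions makes the failure probability as small a constant as we wish.

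For uniform $\xi$, the variable $\xi^T\Sigma^{-1}\xi$ has mean $\operatorname{tr}\Sigma^{-1}\ge r/5$ and variance at most twice its squared mean. Averaging a constant number of samples gives the required estimate with $O(T_{\rm p}+1)$ matvecs. Hence $T_{\rm pd}\ge T_{\rm p}=\Omega(d)$. ∎

### A.4 Proof of Theorem 4.1 for multipliers and preconditioners

The following setup is also used in Appendix A.5. For a random instance, we may fix the algorithm's random seed while keeping success probability at least $0.9$. Let $\mathcal Q$ be the set of multiples of $200$ in $[0.3K,0.4K]$, so $|\mathcal Q|\ge K/3000$. For each $q\in\mathcal Q$, fix a time $t_q$ at which the function of Lemma 4.1 equals $q$. The corresponding sets $J$ are disjoint.

**The instance.** Let $g$ be an integer with $1\le g\le\min\{d/203,\ c_1n/L^2\}$. Take the direct sum of $g$ copies of (3), with

$$
w=0,\qquad \nu=\lfloor n/(2g)\rfloor,\qquad k=\lfloor\sqrt{\nu/a_0}\rfloor .
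$$

Here $a_0$ is a large constant and $c_1$ is a small one. The parameters are admissible, $a\ge a_0$, and $gK=\Theta(L\sqrt{ng})$. By (2) and Lemma 4.1, each copy has effective dimension at most $2+200+1$.

Append $10gK$ zero rows to the $gK$ rows of the lower blocks, and multiply these $11gK$ rows by a Haar orthogonal matrix $O$. This changes neither $x(t)$ nor $d(t)$, and the number of rows stays below $n$. Assumption 2.1 therefore holds for every $O$. Let $\Pi$ project onto the appended coordinates.

**A second instance.** Each matvec is simulated by one product with $O$ or $O^T$. After $T$ matvecs, take $V$ from Lemma 2.3(ii). Let $R$ be the identity on $V$ and an independent Haar orthogonal map on $V^\perp$. Then $OR$ is Haar distributed and produces the same transcript as $O$. With probability at least $0.8$, the output is correct for both.

For each task we give $g|\mathcal Q|$ fixed orthonormal vectors $\psi$ such that correctness for both instances implies

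$$
\|\Pi R\psi\|\le1/2\qquad\text{for all these }\psi. \tag{11}
$$

*Multipliers.* Take $g=1$, and let $\psi=\alpha_J/\|\alpha_J\|$ at each $t_q$, padded with zeros. The two lower multipliers are $-O\alpha$ and $-OR\alpha$, so $\|R\alpha-\alpha\|\le1/2$. Since $\Pi\alpha=0$ and $\|\alpha_{J^c}\|\le1$, we get $\|\Pi R\psi\|\le3/(2c\sqrt a)$. This gives (11) for large $a_0$.

*Preconditioners.* For each copy and each $t_q$, let $\psi$ be the coordinate vector of the largest $\alpha_j$ with $j\in J$. The lower principal block of $M_t$ is $I+ODO^T$, where $D$ is diagonal, $\Pi D=0$, and

$$
\psi^TD\psi=\alpha_j^2/(1+u_j^2)\ge ca .
$$

Correctness for both instances gives $RDR^T\preceq100(I+D)$. Compressing by $\Pi$ yields $ca\|\Pi R\psi\|^2\le100$, which again gives (11).

**The contradiction.** Suppose $T\le g|\mathcal Q|/100$. Then some $\psi$, determined by the transcript, has $\|P_V\psi\|\le0.1$. Write

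$$
R\psi=P_V\psi+\|P_V^\perp\psi\|\,\omega,
$$

where $\omega$ is uniform on the unit sphere of $V^\perp$. We have $\mathbb E\|(I-\Pi)\omega\|^2\le gK/(11gK-T)\le0.1$. With probability at least $0.8$, Markov's inequality gives $\|\Pi\omega\|^2\ge1/2$, and then $\|\Pi R\psi\|>1/2$. Two events of probability $0.8$ intersect, so this contradicts (11).

Thus $T=\Omega(L\sqrt{ng})$. For multipliers, combine this with Appendix A.3. For preconditioners, take the largest permitted $g$. Theorem 3.1 supplies the matching upper bounds. ∎

### A.5 Proof of Theorem 4.1 for the primal path

We fix constants in the following order: $C_1$ large, $\Lambda_0$ large, $c_2$ small, and finally $C_*$ and $n_0$ large. Constants written $c$ or $C$ do not depend on these choices. By Appendix A.3 we may assume $d\le c_2L\sqrt n$, since otherwise $(ndL^2)^{1/3}=O(d)$.

**Step 1: parameters.** Set

$$
\nu=\lfloor n/2\rfloor,\quad g_0=\lfloor d/C_1\rfloor,\quad k=\Big\lfloor\Big(\frac{\nu g_0}{\Lambda_0L}\Big)^{1/3}\Big\rfloor,\quad B=\min\{g_0,\lfloor k/L\rfloor\},\quad w=\lceil g_0/B\rceil .
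$$

Put $g=wB$ and $\Lambda=ag/K$. Then

$$
g_0\le g\le2g_0,\qquad \Lambda_0\le\Lambda\le3\Lambda_0,\qquad K=\Theta\big((ndL^2)^{1/3}\big).
$$

Moreover, $a/\Lambda=K/g\ge c(\Lambda_0c_2^2)^{-1/3}$. By the choice of $c_2$ and $C_*$, we may therefore assume that

$$
a/\Lambda=K/g\quad\text{and}\quad g/(\Lambda\log n)\quad\text{exceed any required constant.} \tag{12}
$$

We check admissibility. Since $L\le n^{1/8}$, both $k/L$ and $B$ tend to infinity. Also $K\le L\sqrt n=o(n)$, which settles the case $w=1$. If $w>1$, then $B\ge k/(2L)$. In that case $Kw\le2gL^2=O(n^{7/8})$ and $w/(aB)\le4gL^2/\nu=o(1)$.

Let $G$ have independent $\mathcal N(0,1/K)$ entries. For a set $I$ of at most $B$ consecutive positions, let $G_I$ consist of the corresponding columns. Call $G$ *good* if:

- every entry has magnitude at most $4\sqrt{\log n/K}$;
- $\|G_I\|\le3$ for every $I$;
- every row of every $G_I$ has squared norm at most $2g/K$.

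By (12) and standard Gaussian tail bounds, $G$ is good with probability $1-o(1)$.

**Step 2: the path for good $G$.** Fix $t\in[n^4,1/\epsilon]$. Let $(\bar x,\bar y)$ be the path point for $G=0$, and let $(x,y)$ be the path point for $G$. The quantities $\alpha$ and $\gamma_j$ continue to refer to $G=0$.

Since $s^+=s^-$ at $\bar x$, the product $A\bar x$ does not depend on $G$. Hence $f=\operatorname{diag}(\bar x)\nabla\Phi_t^G(\bar x)$ vanishes outside the sensors, and its entries at $s_{ji}^\pm$ are $\pm\gamma_j(G^T\alpha)_{ji}$.

Partition the positions into consecutive sets $I$ of size $B$, the last possibly smaller. Lemma 4.1 and $B\le k/L$ give

$$
\sum_I\max_{j\in I}\gamma_j^2\le C(1+KB^3/k^4)\le C. \tag{13}
$$

Expand $G^T\alpha$ as a combination of the rows of $G$, and use $\|\alpha\|_1\le C\sqrt a$. Goodness, (12) and (13) give

$$
\|f\|^2\le Cag/K=C\Lambda,\qquad \|f\|_\infty\le C\sqrt{\Lambda\log n/g}\le1/4 .
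$$

Put $\rho_i=x_i/\bar x_i-1$. Taking the inner product of $\nabla\Phi_t^G(x)-\nabla\Phi_t^G(\bar x)$ with $x-\bar x$ gives

$$
\sum_i\frac{\rho_i^2}{1+\rho_i}+\|y-\bar y\|^2\le\sum_i|f_i\rho_i| .
$$

For $|f_i|\le1/4$, we have $|f_i\rho_i|\le f_i^2+\rho_i^2/(2(1+\rho_i))$, as one checks separately for $\rho_i<1$ and $\rho_i\ge1$. Therefore

$$
\frac12\sum_i\frac{\rho_i^2}{1+\rho_i}+\|y-\bar y\|^2\le C\Lambda. \tag{14}
$$

Call a coordinate *exceptional* if $x_i/\bar x_i\notin[1/2,2]$. By (14), at most $C\Lambda$ coordinates are exceptional. Now (2), Lemma 4.1 and (13) give

$$
d(t)\le2+C\Lambda+200+4\|\alpha_{J^c}\|^2+72w\sum_j\gamma_j^2\le Cg .
$$

For large $C_1$, this is at most $d$. Every good $G$ thus satisfies Assumption 2.1.

**Step 3: a time that the queries miss.** Suppose an algorithm traces the primal path with $T\le|\mathcal Q|/200$ matvecs. Fix its seed so that, with probability at least $0.9-o(1)$, the matrix $G$ is good and the output is correct. Each matvec is simulated by one product with $G$ or $G^T$. Take $U,V$ from Lemma 2.3(i).

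For $q\in\mathcal Q$, put $\psi_q=\alpha_J/\|\alpha_J\|$ at time $t_q$. These vectors are orthonormal. Let $\Pi_q$ project onto the $g$ coordinates $(j,i)$ with $q\le j<q+B$. Each coordinate occurs for at most $B\le g$ values of $q$. By averaging, some $q$ determined by the transcript satisfies

$$
\|P_U\psi_q\|^2+\operatorname{tr}(\Pi_qP_V)/g\le2T/|\mathcal Q|\le0.01 .
$$

Set $t=t_q$, and let $\hat x$ be the output at this time. Make one additional query to find $\hat y=t(b-A\hat x)$, and enlarge $V$ accordingly. The space $U$ is unchanged, and now $\operatorname{tr}(\Pi_qP_V)\le0.02g$.

Define

$$
G'=G-2P_U^\perp GP_V^\perp,\qquad Z=\Pi_q(G-G')^T\hat y' .
$$

By Lemma 2.3, $G'$ has the same law as $G$ and produces the same transcript, including $\hat x$ and $\hat y$. Given this transcript,

$$
Z=\frac{2\|P_U^\perp\hat y'\|}{\sqrt K}\,\xi,\qquad \xi\sim\mathcal N(0,\Pi_qP_V^\perp\Pi_q).
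$$

The covariance has norm at most $1$ and trace between $0.98g$ and $g$. Thus $\|\xi\|^2\ge g/2$ and $\|\xi\|_\infty^2\le4\log n$ with probability $1-o(1)$.

With probability at least $0.8-o(1)$, these two inequalities hold, both $G$ and $G'$ are good, and $\hat x$ is correct for both. Fix such an outcome.

**Step 4: the contradiction.** Correctness gives $\|\hat y-y\|=t\|A(\hat x-x)\|\le1/4$. Since $\bar y'=-\alpha$, Lemma 4.1, (12) and (14) give

$$
\|P_U^\perp\hat y'\|\ge0.99\|\alpha_J\|-1-\tfrac14-C\sqrt\Lambda\ge c\sqrt a .
$$

Obtain $z$ from $Z$ by setting the entry $(j,i)$ to zero whenever either $s_{ji}^+$ or $s_{ji}^-$ is exceptional for $G$ or for $G'$. At most $C\Lambda$ entries are removed. By (12),

$$
\|z\|^2\ge\frac{ca}K\Big(\frac g2-C\Lambda\log n\Big)\ge c\Lambda. \tag{15}
$$

Define a primal direction $r$ with entries $\pm z_{ji}/(aB^2t\chi_j)$ at $s_{ji}^\pm$ for $(j,i)$ in the support of $z$, and zeros elsewhere. Then $tAr=(0,0,2Gz)$, which has norm at most $6\|z\|$.

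Every coordinate $l$ in the support of $r$ is nonexceptional, so $(W_t)_{ll}=1+x_l^{-2}\le6\bar x_l^{-2}$. For the sensors at $(j,i)$, Lemma 4.1(ii) gives $|r_l|/\bar x_l=|z_{ji}|/\gamma_j\le C|z_{ji}|$. Consequently $\|r\|_t\le C\|z\|$. The same bound holds in the local norm of the instance $G'$.

Since $\hat x$ is correct for both instances, Lemma 2.1(ii) gives

$$
|r^T\nabla\Phi_t^G(\hat x)|+|r^T\nabla\Phi_t^{G'}(\hat x)|\le C\|z\| .
$$

The two instances have the same $\hat y$, so

$$
r^T\big(\nabla\Phi_t^G(\hat x)-\nabla\Phi_t^{G'}(\hat x)\big)=-2z^T(G-G')^T\hat y'=-2\|z\|^2 .
$$

Hence $\|z\|\le C$, with $C$ independent of $\Lambda_0$. For large $\Lambda_0$, this contradicts (15).

We conclude that $T_{\rm p}>|\mathcal Q|/200=\Omega((ndL^2)^{1/3})$. Together with Appendix A.3 and Theorem 3.1, this completes the proof. ∎
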